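# A Short Proof of the Shampoo Pre-conditioner Theorem via a Trace Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Several optimizers for neural networks can be derived by fitting a structured matrix to the Fisher information matrix (FIM). Gong, Scetbon, Ma and Meeds (2025) derive Shampoo in this way: they bound the Frobenius error of a square-root Kronecker approximation and show that Shampoo's factors minimize the bound. Their argument passes through the square root of the FIM and the Powers–Størmer inequality. This paper proves their theorem in a few lines from a trace identity, the scalar inequality $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$, and Cauchy–Schwarz. The argument also removes the factor 3 and both dimension factors from the bound, and the resulting constants are optimal. Short proofs of their other theorems are included.

## 1 Introduction

Shampoo (Gupta et al., 2018) pre-conditions a matrix gradient $G$ using $\mathbb E[GG^T]$ and $\mathbb E[G^TG]$. Gong et al. (2025) explain this choice in their Theorem 3.1: suitably scaled, these two matrices minimize an explicit upper bound on the error of approximating the FIM. It is the first theorem of their framework and underlies their derivation of SOAP (Vyas et al., 2024), so we treat it as their main theorem.

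Their proof writes the approximation as a product $AB$ and compares each factor with the square root of the FIM. That square root need not commute with $A$ or $B$, so the comparison calls for an operator inequality and a conversion between norms. We instead compare $A$ and $B$ with each other. They commute, so a scalar inequality suffices.

The contributions are:

- A self-contained proof of the Shampoo pre-conditioner theorem that uses no operator inequality, trace norm, differentiation or index calculation (Sec. 3 and App. A.1).
- From the same argument, a stronger bound with optimal, dimension-free constants and the same minimizer.
- Short proofs of the four other theorems of Gong et al. and of their two-sided scaling proposition (Sec. 4). The main proof does not depend on these.

## 2 Preliminaries

### 2.1 Basic notations and setup

All matrices are real. We write $\langle X,Y\rangle=\operatorname{Tr}(X^TY)$, and $\|\cdot\|$ is the Frobenius or Euclidean norm. PSD means symmetric positive semidefinite. The operator $\operatorname{Vec}$ stacks columns, $X^{\odot2}$ is the entrywise square, $\operatorname{Diag}_v(s)$ is the diagonal matrix with diagonal $s$, and $\operatorname{Diag}_B$ builds a block diagonal matrix. We use the usual Kronecker rules

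$$(X\otimes Y)(X'\otimes Y')=XX'\otimes YY',\qquad \|X\otimes Y\|=\|X\|\,\|Y\|,\qquad (X\otimes Y)\operatorname{Vec}(G)=\operatorname{Vec}(YGX^T).$$

### 2.2 Fisher information and structured approximation

Let $G$ be a random $m\times n$ matrix with columns $g_1,\dots,g_n$ and $\mathbb E\|G\|^2<\infty$. Put $\vec g=\operatorname{Vec}(G)$. The empirical FIM is $F=\mathbb E[\vec g\,\vec g^{\,T}]$. Given a family $\mathcal H$ of matrices, the approximation problem is

$$\min_{\tilde F\in\mathcal H}\|\tilde F-F\|^2.\tag{1}$$

For symmetric $X\in\mathbb R^{n\times n}$ and $Y\in\mathbb R^{m\times m}$, the last Kronecker rule gives

$$\langle X\otimes Y,F\rangle=\mathbb E\big[\vec g^{\,T}(X\otimes Y)\vec g\,\big]=\mathbb E\langle G,YGX\rangle.\tag{2}$$

Gong et al. use positive definite factors. We allow PSD factors, which also covers degenerate gradients. A minimizer below that is positive definite is also a minimizer over their smaller family. In any case, the two infima agree by continuity.

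## 3 Shampoo: a dimension-free bound from commuting factors

The structure behind Shampoo is $\mathcal H=\{R^{1/2}\otimes L^{1/2}\}$, with $R\in\mathbb R^{n\times n}$ and $L\in\mathbb R^{m\times m}$.

**Theorem 3.1 (Shampoo pre-conditioner).** *For PSD $R$ and $L$, set*

$$A=R^{1/2}\otimes I_m,\qquad B=I_n\otimes L^{1/2},\qquad C=F^{1/2},$$

*and let $a=\|A^2-F\|$ and $b=\|B^2-F\|$. Then*

$$\|R^{1/2}\otimes L^{1/2}-F\|^2\;\le\;ab+\|F\|(a+b)\;\le\;3\Big(mn\,ab+\sqrt{mn}\,\|C\|^2(a+b)\Big).\tag{3}$$

*Both upper bounds are minimized by*

$$R^*=\frac1m\,\mathbb E[G^TG],\qquad L^*=\frac1n\,\mathbb E[GG^T],$$

*and this minimizer is unique if $F\ne0$.*

The right-hand bound in Eq. (3), together with its minimizer, is Theorem 3.1 of Gong et al. The middle bound is the strengthening, and App. B shows that neither of its coefficients can be lowered.

The proof is in App. A.1. It rests on the identity

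$$\|AB-F\|^2=\langle A^2-F,\;B^2-F\rangle+\langle F,\;(A-B)^2\rangle.\tag{4}$$

The first term already contains the two residuals in the theorem. In the second, the only quantity to estimate is $(A-B)^2$, which involves two commuting matrices and does not involve $F$. Table 1 compares the two arguments.

**Table 1.** Ingredients of the two proofs.

| | Gong et al. (2025, App. D.2) | App. A.1 |
|---|---|---|
| Splitting the error | Telescope through $F^{1/2}$, apply norm inequalities, square a three-term sum | Eq. (4) and Cauchy–Schwarz |
| Removing square roots | Powers–Størmer inequality, quoted | A scalar inequality and the triangle inequality |
| Converting norms | Hölder's inequality for the trace norm | Not needed |
| Finding $R^*,L^*$ | A block diagonal lemma, differentiation, and a separate index calculation for $R^*$ | Complete the square |
| Coefficient of $ab$ | $3mn$ | $1$ |
| Coefficient of $a+b$ | $3\sqrt{mn}\operatorname{Tr}F$ | $\lVert F\rVert$ |

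## 4 Other structures: short proofs of the remaining theorems

The statements in this section are due to Gong et al. They are proved in Apps. A.2–A.4.

### 4.1 Eigen-Adam and SOAP: diagonal structure in a rotated basis

Their Theorems 3.2 and 3.3 first choose a basis and then refit the eigenvalues.

**Proposition 1 (One round of alternating optimization).** *Let $U_R,U_L$ denote orthogonal matrices and $D_R,D_L$ nonnegative diagonal matrices, of sizes $n$ and $m$ respectively. Write $\Pi=U_R\otimes U_L$. Let $U_R^*$ and $U_L^*$ be orthonormal eigenbases of $\mathbb E[G^TG]$ and $\mathbb E[GG^T]$.*

1. *Over $\tilde F=I_n\otimes U_LD_LU_L^T$, Eq. (1) is minimized with $U_L=U_L^*$. Over $\tilde F=\Pi(D_R\otimes D_L)\Pi^T$, the bounds in Eq. (3) are minimized with $(U_R,U_L)=(U_R^*,U_L^*)$.*
2. *For any fixed $U_R,U_L$, the diagonal matrix $D$ minimizing $\|\Pi D\Pi^T-F\|$ is*
$$D^*=\operatorname{Diag}_v\big(\operatorname{Vec}\,\mathbb E[(U_L^TGU_R)^{\odot2}]\big).$$

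In part 2, the choice $(I_n,U_L^*)$ gives Eigen-Adam and $(U_R^*,U_L^*)$ gives SOAP.

### 4.2 Two-sided scaling: a power iteration

Their Theorem D.1 and Proposition 3 concern $\mathcal H=\{S\otimes M\}$, where $S=\operatorname{Diag}_v(s)$ and $s$ has positive entries. The two cases are:

- **(a)** $M$ is PSD. Put $H_i=\mathbb E[g_ig_i^T]$.
- **(b)** $M$ is nonnegative diagonal, as in their RACS optimizer. Let $H_i$ be the diagonal part of $\mathbb E[g_ig_i^T]$.

Let $P$ be the Gram matrix with entries $P_{ij}=\langle H_i,H_j\rangle$. In case (a), $P=\mathbb E[(G^TG')^{\odot2}]$ for an independent copy $G'$ of $G$. In case (b), $P=K^TK$ with $K=\mathbb E[G^{\odot2}]$, so $P$ has positive entries whenever $K$ does.

**Proposition 2 (Fixed point iteration).** *Suppose $P$ has positive entries. Then its largest eigenvalue is simple and has a positive unit eigenvector $v$. The unique solution of Eq. (1) is $\operatorname{Diag}_v(v)\otimes\sum_iv_iH_i$. Alternating minimization takes the form*

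$$M\leftarrow\frac{\sum_is_iH_i}{\|s\|^2},\qquad s_i\leftarrow\frac{\langle M,H_i\rangle}{\|M\|^2}.\tag{5}$$

*From any positive initial $s$, we have $s/\|s\|\to v$, and $S\otimes M$, taken after each update of $M$, converges to the solution. In case (b), $s$ and the diagonal of $M$ converge in direction to the principal right and left singular vectors of $K$.*

Eq. (5) is their iteration: $\sum_is_iH_i$ is $\mathbb E[GSG^T]$ or its diagonal part, and $\langle M,H_i\rangle=\mathbb E[G^TMG]_{ii}$.

### 4.3 Compensation: averaging the discarded eigenvalues

Their Theorem 5.1 gives the compensation term of the Alice optimizer.

**Proposition 3 (Optimal compensation).** *Let $[U,U_c]$ be orthogonal, with $U\in\mathbb R^{m\times r}$ and $r<m$. Put*

$$D_i=\operatorname{Diag}_v\big(\mathbb E[(U_c^Tg_i)^{\odot2}]\big),\qquad \tilde F_c=\operatorname{Diag}_B(U_cD_1U_c^T,\dots,U_cD_nU_c^T).$$

*Suppose $p_i=\mathbb E[\|g_i\|^2-\|U^Tg_i\|^2]$ is positive for every $i$. Over positive diagonal $S$, the loss $\|S^{-2}\otimes U_cU_c^T-\tilde F_c\|^2$ is minimized by $S_{ii}=\sqrt{(m-r)/p_i}$.*

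The condition $p_i>0$ is implicit in the original statement, which divides by $\sqrt{p_i}$.

## 5 Related Work

**Structural approximation and Shampoo.** The factorization $\tilde F=AB$, the residuals $a$ and $b$, and the plan of minimizing them separately come from Gong et al. (2025). The view of Shampoo as the geometric mean of two commuting one-sided matrices goes back to Gupta et al. (2018), who use it for a bound in the PSD order; see also Mei et al. (2023). Solving for one Kronecker factor with the other fixed, and the resulting power iteration, are due to Van Loan and Pitsianis (1993). Morwani et al. (2025) identify the square of Shampoo's approximation with one round of that iteration. Part 2 of Proposition 1 and its proof are the eigenvalue correction of George et al. (2018, Lemma 1).

Later work compares the norm of Shampoo's approximation with that of the FIM (Yudin et al., 2025), or fits $R\otimes L$ under Bregman divergences (Lin et al., 2025; Liu et al., 2026a,b). These works address different statements from Eq. (3). The only earlier proof of the bound of Gong et al. known to us is their own. To our knowledge, the use of Eq. (4) for this problem and the middle bound in Eq. (3) are new.

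**Inequalities for matrix square roots.** Powers and Størmer (1970) prove that, for PSD $X$ and $Y$, the quantity $\|X-Y\|^2$ is at most the trace norm of $X^2-Y^2$. We do not use this result. Applying $(x-y)^2\le|x^2-y^2|$ in a common eigenbasis is a standard step, found for example in Glebsky (2010, Lemma 7). The sign argument in App. A.3 is the textbook proof of Perron's theorem for symmetric matrices.

## 6 Conclusion

The Shampoo pre-conditioner theorem follows from expanding the squared error before estimating it. After the expansion, square roots need to be compared only between two commuting matrices. This removes both the operator inequality and the dimension factors from the argument. As in the original theorem, $R^*$ and $L^*$ minimize the upper bound, and we do not claim that they minimize the error itself.

## A Theory and proof

### A.1 Proof of Theorem 3.1

**The bound.** We have $R^{1/2}\otimes L^{1/2}=AB=BA$ and $\|AB\|^2=\operatorname{Tr}(A^2B^2)$. Adding and subtracting $\langle F,A^2+B^2\rangle$ gives Eq. (4):

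$$\begin{aligned}\|AB-F\|^2&=\langle A^2,B^2\rangle-2\langle F,AB\rangle+\|F\|^2\\&=\langle A^2-F,\;B^2-F\rangle+\langle F,\;(A-B)^2\rangle.\end{aligned}$$

The commuting PSD matrices $A$ and $B$ are diagonal in a common orthonormal basis. Corresponding diagonal entries $x,y\ge0$ satisfy $(x-y)^2\le|x-y|(x+y)=|x^2-y^2|$. Hence

$$\|(A-B)^2\|\le\|A^2-B^2\|\le a+b.$$

Cauchy–Schwarz on the two terms of Eq. (4) now gives $\|AB-F\|^2\le ab+\|F\|(a+b)$. The second inequality in Eq. (3) holds because $\|F\|=\|C^2\|\le\|C\|^2$ and $mn\ge1$.

**The minimizer.** By Eq. (2),

$$\langle A^2,F\rangle=\mathbb E\langle G,GR\rangle=m\langle R,R^*\rangle,\qquad \langle B^2,F\rangle=\mathbb E\langle G,LG\rangle=n\langle L,L^*\rangle.$$

Since $\|A^2\|^2=m\|R\|^2$ and $\|B^2\|^2=n\|L\|^2$, completing the square gives

$$a^2=m\|R-R^*\|^2+\text{const},\qquad b^2=n\|L-L^*\|^2+\text{const},$$

with constants independent of $R$ and $L$. So the PSD matrices $R^*$ and $L^*$ uniquely minimize $a$ and $b$. Both bounds are nondecreasing in $a$ and $b$, and strictly increasing if $F\ne0$. ∎

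### A.2 Proof of Proposition 1

In part 1, the first objective is $b^2$ with $L=U_LD_LU_L^T$. The second family is $R^{1/2}\otimes L^{1/2}$ with $R=U_RD_R^2U_R^T$ and $L=U_LD_L^2U_L^T$. By App. A.1, the optima are $L^*$ and $(R^*,L^*)$ respectively, and their spectral decompositions give the stated bases.

For part 2, $\Pi$ is orthogonal, so $\|\Pi D\Pi^T-F\|=\|D-\Pi^TF\Pi\|$. The best $D$ is therefore the diagonal part of $\Pi^TF\Pi$. Its entries are $\mathbb E[(\Pi^T\vec g\,)^{\odot2}]$, and $\Pi^T\vec g=\operatorname{Vec}(U_L^TGU_R)$. ∎

### A.3 Proof of Proposition 2

In both cases, Eq. (2) gives

$$\|S\otimes M-F\|^2=\|s\|^2\|M\|^2-2\sum_is_i\langle M,H_i\rangle+\|F\|^2.$$

Completing the square in $M$ or in $s$ yields Eq. (5). For fixed $s$, the unique best $M$ leaves the error

$$\|F\|^2-\frac{s^TPs}{\|s\|^2}.$$

This $M$ is nonzero because $s^TPs>0$, and one round of Eq. (5) sends $s$ to a positive multiple of $Ps$.

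Let $w$ be any unit eigenvector for the largest eigenvalue $\lambda>0$ of $P$. If $w$ had entries of both signs, taking absolute values would strictly increase $w^TPw$, which is impossible. So up to sign $w\ge0$, and then $w=Pw/\lambda$ is positive. Two positive vectors cannot be orthogonal, so $\lambda$ is simple. The error above is therefore minimized exactly when $s/\|s\|=v$.

Since $P$ is a Gram matrix, its other eigenvalues lie in $[0,\lambda)$. Thus $\lambda^{-k}P^ks\to\langle s,v\rangle v$, where $\langle s,v\rangle>0$, and the iterates satisfy $\hat s:=s/\|s\|\to v$. With the best $M$ for $s$,

$$S\otimes M=\operatorname{Diag}_v(\hat s)\otimes\sum_i\hat s_iH_i.$$

This proves both uniqueness of the solution and convergence to it. In case (b), $v$ is the principal eigenvector of $K^TK$. The diagonal of $M$ is proportional to $K\hat s$, which tends to $Kv$, a principal left singular vector of $K$ up to scale. ∎

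### A.4 Proof of Proposition 3

Both matrices in the loss are block diagonal, and $X\mapsto U_cXU_c^T$ preserves the norm. The loss is therefore

$$\sum_i\|S_{ii}^{-2}I_{m-r}-D_i\|^2.$$

Each term is minimized when $S_{ii}^{-2}$ is the mean diagonal entry $\operatorname{Tr}(D_i)/(m-r)$. By Pythagoras, $\operatorname{Tr}(D_i)=\mathbb E\|U_c^Tg_i\|^2=p_i$. ∎

## B Further discussion

**Optimality of the constants.** Fix any $m,n$, and suppose that

$$\|AB-F\|^2\le c_1\,ab+c_2\|F\|(a+b)$$

holds for all $G$ and all positive definite $R,L$. Let $G$ have independent standard normal entries, so that $F=I_{mn}$.

- Take $R=tI_n$ and $L=tI_m$ with $t>1$. The inequality becomes $(t-1)^2\le c_1(t-1)^2+2c_2(t-1)$. Letting $t\to\infty$ gives $c_1\ge1$.
- Take $R=I_n$ and $L=tI_m$ with $0<t<1$. The inequality becomes $(1-\sqrt t)^2\le c_2(1-t)$. Letting $t\to0$ gives $c_2\ge1$.

Both coefficients of the middle bound in Eq. (3) are therefore optimal in every dimension.
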